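\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Limiting the Number of Active Users in Gaussian NOMA Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schedulers for non-orthogonal multiple access (NOMA) activate at most a fixed number $k$ of users per time-slot, while capacity-achieving schemes may activate all of them. This paper determines the cost of the restriction in the uplink and downlink of a Gaussian cell with $M$ base station antennas and single-antenna users. Channels are known, power is constrained on average, and coding within each slot is optimal. For every $k\ge M$, the worst-case factor by which the capacity region exceeds the $k$-user region is shown to be
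\[
1+\Theta\left(\frac Mk\log\Big(1+\frac{L}{1+k/M^2}\Big)\right),
\]
with absolute constants. Here $L=\log(1+\snr/M)$, and the worst case is over all numbers of users and all channels with signal to noise ratio at most $\snr$. Thus the largest gain from activating more users than antennas grows as $\log\log\snr$, and the loss eventually decays as $M^3L/k^2$. The lower bound persists when only the sum of the users' temporal shares is limited to $k$. For one antenna, an explicit scheduler has factor at most $1+L/(6k^2-6k+2)$, and in the uplink the constant $6$ is optimal as $k\to\infty$.
\end{abstract}

\section{Introduction}
Non-orthogonal multiple access (NOMA) serves several users in one resource block. Every additional user increases the decoding effort and keeps another radio switched on, so schedulers limit the number of simultaneously active users to some value $N_{max}$. In the framework of Shahsavari, Shirani and Erkip \cite{sse}, each admissible set is a \textit{virtual user}, and the fraction of time-slots in which a user is active, its \textit{temporal share}, is bounded from below and above. They study the optimal scheduler for a given $N_{max}$, and the same limit is imposed in their later work \cite{sse2} and in algorithms for NOMA power allocation \cite{lei,salaun}. These works do not determine how large $N_{max}$ has to be. With multiple antennas, even the benefit of NOMA over spatial multiplexing is debated \cite{clerckx}.

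Much is known when the utility is the sum-rate. With $M$ base station (BS) antennas, the downlink sum capacity is at most $M$ times the best single-user rate \cite{jg}, and it is attained by $O(M^2)$ users \cite{yr}. Among many statistically identical users, serving $M$ at a time is asymptotically optimal \cite{yg}. A fair scheduler, however, operates at other points of the capacity region, where weak users carry large weights. There, time-sharing is suboptimal even with one antenna and at low power \cite{ctv}, and an optimal scheme may superpose all $n$ users. Serving fixed groups of $k$ users in turn guarantees only a fraction $1/\lceil n/k\rceil$ of the region.

In this work, we find the worst-case loss over the entire capacity region of the Gaussian uplink and downlink, up to absolute constants. We assume single-antenna users, known channels, average power constraints and optimal coding in each slot. Let $k=N_{max}\ge M$, let the signal to noise ratio (SNR) be at most $\snr$, and put $L=\log(1+\snr/M)$. The worst-case ratio $\Gamma$ between the two regions has three regimes:
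\[
\Gamma-1\asymp
\begin{cases}
\frac Mk\log(1+L), & M\le k\le M^2,\\[2pt]
\frac Mk\log\big(1+\frac{M^2L}{k}\big), & M^2\le k\le M^2L,\\[2pt]
\frac{M^3L}{k^2}, & k\ge M^2\max(1,L).
\end{cases}
\]
The number of users does not appear. The lower bound applies to every scheduler whose temporal shares sum to at most $k$, so the same law describes the tradeoff between throughput and total radio on-time. For one antenna we also give explicit constants. For example, up to an SNR of $20$ dB, three users per slot achieve $90\%$ of every rate vector in the capacity region.

The proof treats scheduling as the sparsification of all partial sums of a sequence of rank-one matrices. The closest tools are spectral sparsification \cite{bss} and its online version by Cohen, Musco and Pachocki \cite{cmp}, which at high SNR retains on the order of $M\log(\snr)/\delta^2$ terms for accuracy $\delta$. Our law replaces $\log\snr$ by $\log\log\snr$ at fixed accuracy, and $\delta^{-2}$ by $\delta^{-1/2}$ at fixed $M$ and SNR. We use the adaptive sampling rule of \cite{cmp} with a different analysis. For the quadratic regime we borrow from Liu, Sah and Sawhney \cite{lss} the idea of balancing vectors while preserving a Gaussian law, and implement it with the reflection coupling (see \cite{bez}). Our worst-case channels are built from the complete graph, which is also the hard example in \cite{bss}.

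Section \ref{sec:model} gives the model and Section \ref{sec:main} states the results. Sections \ref{sec:ach} and \ref{sec:conv} construct the schedulers and the worst-case channels. Section \ref{sec:num} evaluates the single-antenna bound.

\section{Notation}
Logarithms are natural, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants which may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Inequalities between vectors are coordinatewise. We write $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For positive definite matrices,
\[
D(B\|B')=\tr(B'^{-1}B-I)-\log\det(B'^{-1}B)
\]
is the relative entropy between the centered complex Gaussian laws with these covariances. It is nonnegative and convex in $B$. By data processing, it does not increase when both matrices are compressed to a subspace, and
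\begin{equation}\label{eq:dp}
D\Big(\sum_bB_b\,\Big\|\,\sum_bB'_b\Big)\le\sum_bD(B_b\|B'_b).
\end{equation}
Taylor's formula for $\log\det$ gives
\begin{equation}\label{eq:taylor}
D(B\|B')\ge\frac{\|B-B'\|_F^2}{2\max(\|B\|,\|B'\|)^2}.
\end{equation}

\section{System Model}\label{sec:model}
A BS with $M$ antennas serves $n$ single-antenna users with known channel vectors $h_i\in\mathbb{C}^M$. The noise is white Gaussian with unit variance. The channels are fixed for now, and fading is added in Corollary \ref{cor:fair}.

The uplink (UL) capacity region $\cC(p)$ at powers $p=(p_i)$ consists of the vectors $R\ge0$ such that
\[
\sum_{i\in\mathcal S}R_i\le\log\det\Big(I+\sum_{i\in\mathcal S}p_ih_ih_i^*\Big),\quad\mathcal S\subseteq[n].
\]
The downlink (DL) capacity region at total power $P$ is the union of $\cC(p)$ over $\sum_ip_i\le P$ \cite{vjg,wss}. We therefore describe DL transmissions by their dual UL powers. The SNR is $\sum_ip_i\|h_i\|^2$ in the UL and $P\max_i\|h_i\|^2$ in the DL.

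\begin{Definition}[\bf Scheduling Strategy]
A strategy is a finitely supported distribution of triples $(\cV,p',R')$, where $\cV\subseteq[n]$ is the active virtual user, $p'\ge0$ is supported on $\cV$, and $R'\in\cC(p')$. It must satisfy $\E p'\le p$ in the UL and $\E\sum_ip'_i\le P$ in the DL. Its throughput is $\E R'$, and the temporal share of user $i$ is $w_i=\Pr(i\in\cV)$.
\end{Definition}

\begin{Definition}[\bf Loss Factor]
Let $\cC$ be the capacity region, and let $\cC_k$ be the closure of the set of throughputs of strategies with $|\cV|\le k$. For either link, $\Gamma(M,k,\snr)$ is the least number such that $\cC\subseteq\Gamma\,\cC_k$ for every $n$ and every system with SNR at most $\snr$.
\end{Definition}

\begin{Remark}
The rates within a slot are achieved by successive interference cancellation in the UL and in the single-antenna DL, and by dirty paper coding in the multi-antenna DL.
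\end{Remark}

Given weights $\mu\ge0$, order the users so that $\mu_1\ge\dots\ge\mu_n$, and let $\nu_j=\mu_j-\mu_{j+1}$ with $\mu_{n+1}=0$. Since $\cC(p)$ is a polymatroid, the greedy rule (see \cite{th}) shows that the maximum of $\mu\cdot R$ over $\cC(p)$ is
\[
F(p)=\sum_j\nu_j\log\det B_j(p),
\]
where $B_j(p)=I+\sum_{i\le j}p_ih_ih_i^*$. The function $F$ is concave and increasing, $F(0)=0$, and
\begin{align}
F(p')={}&F(p)+\nabla F(p)\cdot(p'-p)\notag\\
&-\sum_j\nu_jD\big(B_j(p')\|B_j(p)\big).\label{eq:breg}
\end{align}

\section{Loss Due to a Limited Number of Active Users}\label{sec:main}
\subsection{Multi-Antenna Systems}
Throughout the paper,
\begin{align*}
L&=\log\Big(1+\frac{\snr}M\Big),\qquad \kappa=1+\frac k{M^2},\\
\eps(k)&=\frac Mk\log\Big(1+\frac L\kappa\Big).
\end{align*}

\begin{Theorem}\label{th:main}
For all integers $k\ge M\ge1$ and all $\snr>0$, in both the UL and the DL,
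\[
1+c\,\eps(k)\le\Gamma(M,k,\snr)\le1+C\eps(k).
\]
The lower bound remains true if the requirement $|\cV|\le k$ is relaxed to $\sum_iw_i\le k$.
\end{Theorem}

The steps of the proof are given in Sections \ref{sec:ach} and \ref{sec:conv}, and all details are in the Appendix.

\begin{Remark}
In the DL, a power limit in every slot costs at most a factor of two in $k$. For fixed $\mu$, time-sharing under one average constraint needs only two power vectors. Their weighted average has total power at most $P$ and at most $2k$ nonzero entries, and by concavity its value of $F$ is at least the time-shared value.
\end{Remark}

\subsection{Fading and Temporal Demands}
Now let the channels vary over time-slots as in \cite{sse}, independently and with a common law. A stationary scheduler selects a distribution of triples for each channel realization. Throughputs, powers and shares are averaged over the fading. The demands are $\underline w_i\le w_i\le\overline w_i$, $i\in[n]$.

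\begin{Corollary}\label{cor:fair}
Suppose that a stationary scheduler with no limit on $|\cV|$ meets the demands, and that $\sum_ip'_i\|h_i\|^2\le\snr$ in every slot. Let $k\ge M$. Then a scheduler with
\[
N_{max}=k+\Big\lceil\sum_i\underline w_i\Big\rceil
\]
meets the same demands, uses no more average power, and gives every user at least a fraction $1/(1+C\eps(k))$ of its original throughput.
\end{Corollary}

No independence between users is required. Shares count activations, and the users which the proof adds only to meet lower demands are not assigned any rate in those slots.

\subsection{Single-Antenna Systems}
\begin{Theorem}\label{th:one}
Let $M=1$, so that $L=\log(1+\snr)$. For every $k\ge1$, in both links,
\[
\Gamma(\Gamma-1)\le\frac{L}{6k^2-6k+2}.
\]
In the UL, $k^2(\Gamma-1)\to L/6$ as $k\to\infty$ with $\snr$ fixed.
\end{Theorem}

The scheduler cuts the rate axis into $k$ layers along a randomly shifted quadratic grid and assigns each layer to one user. It is described in Appendix \ref{app:one}.

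\section{Construction of Sparse Scheduling Strategies}\label{sec:ach}
By \eqref{eq:breg}, we need a sparse power vector which keeps every partial sum $B_j$ close to its original value. Fix rank-one matrices $A_1,\dots,A_n\succeq0$ and costs $c_1,\dots,c_n\ge0$. For $x\ge0$, write
\[
B_j[x]=I+\sum_{i\le j}x_iA_i .
\]
Let $B_j$ be this matrix at $x=(1,\dots,1)$. We call $y_j=\log\det B_j$ the \textit{level} of $j$, and put $Y=y_n$.

\begin{Definition}[\bf Reweighting]
A reweighting is a random vector $x\ge0$ such that $\E x_i=1$ for all $i$, and $\sum_ic_ix_i$ has standard deviation at most $\frac14\sum_ic_i$. Its size is the expected number of nonzero entries. Its distortion at $j$ is $\E D(B_j[x]\|B_j)$.
\end{Definition}

The condition on the costs will let us turn an expected size into a hard limit. The first construction samples users, and its distortion is inversely proportional to its size.

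\begin{Lemma}\label{lem:sample}
For every $d>0$ there is a reweighting of size at most $16+Y/d$ whose distortion at each $j$ is at most $d\min(M,y_j)$.
\end{Lemma}

The second construction makes successive errors cancel, so that the distortion falls with the square of the size.

\begin{Lemma}\label{lem:balance}
For every $r\in(0,1]$ there is a reweighting of size at most $C(1+MY/r)$ whose distortion at each $j$ is at most $Cr^2$.
\end{Lemma}

High levels tolerate proportionally larger errors. Applying the two lemmas on geometric ranges of levels gives the following.

\begin{Lemma}\label{lem:multi}
Let $Y\le2ML$, and let $k\ge1$ be real with $\eps(k)\le1$. There is a reweighting of size at most $Ck$ whose distortion at each $j$ is at most $C\eps(k)y_j$.
\end{Lemma}

\begin{Lemma}\label{lem:hard}
There is an absolute constant $C_1\ge1$ with the following property. In every UL with SNR at most $\snr$, and for every real $k\ge1$ with $C_1\eps(k)<1$,
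\[
(1-C_1\eps(k))\,\cC\subseteq\cC_{\lfloor C_1k\rfloor}.
\]
\end{Lemma}

\section{Channels Requiring Many Active Users}\label{sec:conv}
The converse must allow the scheduler to choose both the users and their powers. Mutually orthogonal directions do not give the full bound, since $M$ such users reproduce a multiple of the identity exactly. We use directions for which this takes on the order of $M^2$ users.

Let $e_1,\dots,e_M$ be the standard basis. If $M>32$, the directions are $u=(e_a+e_b)/\sqrt{M-1}$, $a<b$. If $M\le32$, they are the basis vectors. In both cases $G=\sum_uuu^*$ has unit diagonal, and $\frac12I\preceq G\preceq2I$. Put $K_{max}=\max(M/2,M^2/64)$.

Choose $0=s_0<s_1<\dots<s_m\le L/8$, and let $t_\ell=e^{s_\ell}-1$ and $d_\ell=s_\ell-s_{\ell-1}$. Layer $\ell$ has one user for each direction $u$, with matrix $A_i=(t_\ell-t_{\ell-1})uu^*$. In this construction, partial sums are indexed by layers. Thus $B_\ell=I+t_\ell G$, and
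\begin{equation}\label{eq:layers}
\log\det B_\ell\le Ms_\ell,\qquad\|B_\ell\|\le2e^{s_\ell}.
\end{equation}
For a deterministic $x\ge0$, call user $i$ active if $x_i>0$, and let $D_\ell=D(B_\ell[x]\|B_\ell)$. Note that $D_0=0$.

\begin{Lemma}\label{lem:layer}
Let $M/2\le K\le K_{max}$, and suppose that fewer than $K$ users of layer $\ell$ are active. Then
\[
D_{\ell-1}+D_\ell\ge c\min(d_\ell,1)^2M^2/K .
\]
If $K=M/2$ and $d_\ell\ge1$, then also $D_{\ell-1}+D_\ell\ge cMd_\ell$.
\end{Lemma}

The next lemma chooses weights and path losses which turn these errors into a loss of throughput.

\begin{Lemma}\label{lem:instance}
Let $\eta>0$ and $K_1,\dots,K_m\ge0$ with $\sum_\ell K_\ell\ge2k$. Suppose that $D_{\ell-1}+D_\ell\ge\eta Ms_\ell$ whenever fewer than $K_\ell$ users of layer $\ell$ are active. Then $\Gamma\ge1+\eta/6$ in both links, even if strategies are only required to satisfy $\sum_iw_i\le k$.
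\end{Lemma}

\section{Numerical Results}\label{sec:num}
Table \ref{tab} evaluates the lower bound on $1/\Gamma$ from Theorem \ref{th:one}. Each entry holds for every number of users, all path losses within the SNR bound, and every point of the capacity region.

\begin{table}[h]
\centering
\caption{Guaranteed percentage of the single-antenna capacity region, rounded down}
\label{tab}
\begin{tabular}{lcccc}\toprule
$\snr$ & $k=2$ & $k=3$ & $k=4$ & $k=6$\\\midrule
$10$ dB & 87 & 94 & 96 & 98\\
$20$ dB & 79 & 90 & 94 & 97\\
$30$ dB & 73 & 86 & 92 & 96\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
For a Gaussian cell with known channels and optimal coding, we have determined the worst-case cost of activating at most $k\ge M$ users per slot, up to absolute constants and jointly in $k$, $M$ and the SNR. A hard limit on the size of virtual users and a limit on the total temporal share have the same order of cost.

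We have not optimized the constants in Theorem \ref{th:main}, and they are too large for numerical use. Finding their best values for $M>1$ is open. It would also be useful to know the corresponding law when the DL is restricted to linear precoding, or when the channels are known imperfectly.

\appendix
\subsection{Proof of Lemma \ref{lem:sample}}
Scale the costs so that $\sum_ic_i=1$, unless all are zero. Choose the $x_i$ in order. At step $i$, write $B=B_{i-1}[x]$ and $q=\tr(B^{-1}A_i)$, and set
\[
\theta^0_i=\min\Big(1,\frac q{e^d-1}\Big),\quad
\theta_i=\min\big(1,\max(\theta_i^0,16c_i)\big).
\]
Take $x_i=1/\theta_i$ with probability $\theta_i$, and $x_i=0$ otherwise. The $x_i-1$ are martingale differences, and $c_i^2(1/\theta_i-1)\le c_i/16$. Hence $x$ is a reweighting.

The conditional expected increase of the log-determinant at step $i$ is $\theta_i\log(1+q/\theta_i)$. This is increasing in $\theta_i$, so it is at least $\theta_i^0d$. Jensen's inequality gives
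\[
d\sum_i\E\theta_i^0\le\E\log\det B_n[x]\le Y .
\]
The size is therefore $\sum_i\E\theta_i\le16+Y/d$.

Since $1+q/\theta_i\le e^d+q$, the Sherman--Morrison formula gives
\begin{align*}
\E\big(B_i[x]^{-1}\mid x_1,\dots,x_{i-1}\big)
&=B^{-1}-\frac{B^{-1}A_iB^{-1}}{1+q/\theta_i}\\
&\preceq(B+e^{-d}A_i)^{-1}.
\end{align*}
The map $W\mapsto(W^{-1}+aa^*)^{-1}$ is monotone and concave in the order $\preceq$, because its quadratic form at $z$ equals
\[
\min_{\xi\in\mathbb C}\ (z-\xi a)^*W(z-\xi a)+|\xi|^2 .
\]
Induction thus yields $\E\big(B_j[x]^{-1}\big)\preceq(I+e^{-d}(B_j-I))^{-1}$. By Jensen's inequality,
\begin{align*}
\E\log\det B_j[x]&\ge\log\det\big(I+e^{-d}(B_j-I)\big)\\
&\ge\max(y_j-Md,\ e^{-d}y_j).
\end{align*}
As $\E B_j[x]=B_j$, the distortion equals $y_j-\E\log\det B_j[x]$, and the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:balance}}
Scale the costs as above, and let $\sigma=r/(16M)$. Let $Z$ be a standard Gaussian vector in the $M^2$-dimensional real space of Hermitian matrices with the Frobenius norm, and let $\zeta$ be an independent standard normal variable. Denote by $\gamma_j$ the law of
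\[
\big(\sigma B_j^{1/2}ZB_j^{1/2},\ \zeta/8\big).
\]
For Hermitian $T$, the inner product of $T$ with the first component has variance $\sigma^2\tr(TB_jTB_j)$, which is nondecreasing in $j$. Hence there is a process $N_0,\dots,N_n$ with independent centered Gaussian increments and $N_j\sim\gamma_j$.

\textbf{Step 1: Balancing.} Put $v_i=(A_i,c_i)$ and $W_0=N_0$. We choose the $x_i$ in order, so that
\begin{equation}\label{eq:walk}
W_j=N_j+\sum_{i\le j}(x_i-1)v_i\ \sim\ \gamma_j .
\end{equation}
At step $i$, the vector $W=W_{i-1}+N_i-N_{i-1}$ has law $\gamma_i$. Use the inner product in which $\gamma_i$ is standard. In it, $v_i$ has length
\[
l\le\tr(B_i^{-1}A_i)/\sigma+8c_i .
\]
Let $\xi$ be the coordinate of $W$ along $v_i/l$, and let $\phi$ be the standard normal density. With probability $\min(1,\phi(\xi-l)/\phi(\xi))$, take $x_i=0$, which moves $\xi$ to $\xi-l$. Otherwise take $x_i=1-2\xi/l$, which moves $\xi$ to $-\xi$. The new coordinate has density
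\[
\min(\phi(s+l),\phi(s))+(\phi(s)-\phi(s+l))^+=\phi(s),
\]
and it remains independent of the orthogonal coordinates. This proves \eqref{eq:walk}.

The second alternative occurs only when $\xi<l/2$, so $x_i\ge0$. Its probability is the total variation distance between two unit normals at distance $l$, which is at most $l$. Since $\tr(B_i^{-1}A_i)\le y_i-y_{i-1}$, the size is at most $Y/\sigma+8$. Taking means in \eqref{eq:walk} gives $\E x_i=1$. Its last coordinate shows that $\sum_ic_ix_i$ has standard deviation at most $1/4$. So $x$ is a reweighting.

By \eqref{eq:walk}, the matrix $\Delta=B_j^{-1/2}(B_j[x]-B_j)B_j^{-1/2}$ is $\sigma$ times the difference of two copies of $Z$, which may be dependent. Hence $\E\|\Delta\|_F^2\le r^2$. Using $\E e^{\|Z\|_F^2/4}=2^{M^2/2}$, we also get
\begin{align*}
\beta:=\Pr(\|\Delta\|_F>1/2)&\le2\Pr(\|Z\|_F>4M/r)\\
&\le2e^{-3M^2/r^2}.
\end{align*}

\textbf{Step 2: Large errors.} Let $x'$ be an independent reweighting from Lemma \ref{lem:sample} with $d=1$, and set $\alpha=r^2/(2M)$. Then $\hat x=(1-\alpha)x+\alpha x'$ is a reweighting of size at most $C(1+MY/r)$. Let $D'$ and $\hat D$ be the divergences of $B_j[x']$ and $B_j[\hat x]$ from $B_j$, so that $\E D'\le M$.

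If $\|\Delta\|_F\le1/2$, then $\hat D\le\|\Delta\|_F^2+\alpha D'$. This follows from convexity and the inequality $s-\log(1+s)\le s^2$ for $s\ge-1/2$. In every case, $B_j[\hat x]\succeq\alpha B_j[x']$ gives
\[
\hat D\le M+\tr\Delta+D'+M\log(1/\alpha).
\]
By independence and the Cauchy--Schwarz inequality,
\[
\E\hat D\le r^2+\alpha M+r\sqrt{M\beta}+\beta M\big(2+\log(1/\alpha)\big).
\]
The bound on $\beta$ makes this at most $Cr^2$. \qed

\subsection{Proof of Lemma \ref{lem:multi}}
A pair $(A_i,c_i)$ may be split into consecutive proportional pieces. Recombining their weights preserves the original partial sums and does not increase the size. So we may cut the sequence into blocks at any prescribed levels.

Give block $b$ a number $\beta_b>0$, with $\sum_b\beta_b\le1$, and reweight its sequence $(A_i/\beta_b)$ separately. The result is a reweighting, by the triangle inequality for standard deviations. Apply \eqref{eq:dp} with the part $\beta_bI$ of the identity assigned to block $b$. It shows that the distortion at $j$ is at most the sum of the corresponding distortions of the blocks begun by index $j$. Moreover, at original level $y$, the level within block $b$ is at most
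\begin{equation}\label{eq:level}
\min\big(y/\beta_b,\ y+M\log(1/\beta_b)\big).
\end{equation}
Write $\eps=\eps(k)$ and $y_*=M\min(2L,\kappa)$. Then
\begin{equation}\label{eq:ystar}
\eps\ge c\,y_*/(k\kappa).
\end{equation}

\textbf{Levels above $y_*$.} These exist only if $2L>\kappa$, in which case $y_*\ge M$. Use the blocks $[2^{\ell-1}y_*,2^\ell y_*]$, $\ell\ge1$. Their number is at most $C\log(1+L/\kappa)=C\eps k/M$. In block $\ell$, take $\beta_\ell=2^{-\ell-1}$ and apply Lemma \ref{lem:sample} with $d=\eps2^\ell y_*/M$. By \eqref{eq:level}, its size is at most $16+2M/\eps$, so the sizes sum to at most $Ck$. Its distortion is at most $\eps2^\ell y_*$, so these blocks contribute at most $4\eps y_j$ at index $j$.

\textbf{Levels below $y_*$, when $k\le M^2$.} Use one block with $\beta=1/2$, and apply Lemma \ref{lem:sample} with $d=\eps$. The distortion is at most $2\eps y_j$. Since $\kappa\le2$, the size is at most $16+2y_*/\eps\le Ck$ by \eqref{eq:ystar}.

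\textbf{Levels below $y_*$, when $k>M^2$.} Now $\kappa\le2k/M^2$ and $y_*\le2k/M$. Put
\[
\eps'=y_*\Big(\frac M{2k}\Big)^2,\quad m=\Big\lceil\log_2\frac{2k}M\Big\rceil,\quad\beta'_\ell=\frac{2^{-\ell/2}}8 .
\]
Then $\eps'\le C\eps$ by \eqref{eq:ystar}, and $\sum_{\ell\ge0}\beta'_\ell<1/2$.

For $0\le\ell<m$, give the block $[4^{-\ell-1}y_*,4^{-\ell}y_*]$ the number $\beta'_\ell$, and apply Lemma \ref{lem:balance} with $r=2^{-\ell}y_*M/(2k)\le1$. Its size is at most $C(1+k2^{-\ell/2})$, and its distortion is at most $C\eps'4^{-\ell}y_*$.

Give the block $[0,4^{-m}y_*]$ the number $\beta'_m$, and apply Lemma \ref{lem:sample} with $d=\eps'\beta'_m$. Its distortion is at most $\eps'y_j$. As $4^{-m}y_*\le\eps'$, its size is at most $16+(\beta'_m)^{-2}\le Ck$. Summing the geometric series proves both bounds. \qed

\subsection{Proof of Lemma \ref{lem:hard}}
Discard users with $p_i=0$ or $h_i=0$. Put $K=\lfloor C_1k\rfloor$ and $\delta=C_1\eps(k)$. We first show that for all weights $\mu\ge0$ and prices $\pi\ge0$, some $p'\ge0$ with at most $K$ nonzero entries satisfies
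\begin{equation}\label{eq:dual}
F(p')-\pi\cdot p'\ge(1-\delta)F(p)-\pi\cdot p .
\end{equation}
Let $p^*$ maximize $\Lambda(q)=F(q)-\pi\cdot q$ over $0\le q\le2p$, and let $g=\nabla\Lambda(p^*)$. Then $p_i^*=2p_i$ if $g_i>0$, and $p_i^*=0$ if $g_i<0$. Hence $c_i:=g_ip_i^*\ge0$ and $g\cdot p^*/2\ge g\cdot p$.

Apply Lemma \ref{lem:multi} to these costs and the nonzero matrices $A_i=p_i^*h_ih_i^*$. This is allowed because
\[
Y\le M\log(1+2\snr/M)\le2ML .
\]
Set $p'_i=x_ip_i^*$, and note that $F(p^*)\le2F(p)$. For large $C_1$, the inequalities of Markov and Chebyshev show that each of the following events has probability at least $3/4$:
\begin{itemize}
\item $p'$ has at most $K$ nonzero entries;
\item $\sum_j\nu_jD(B_j(p')\|B_j(p^*))\le\delta F(p)$;
\item $g\cdot p'\ge g\cdot p^*/2$.
\end{itemize}
Take an outcome in all three. By \eqref{eq:breg} and concavity,
\begin{align*}
\Lambda(p')&\ge\Lambda(p^*)+g\cdot(p-p^*)-\delta F(p)\\
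&\ge\Lambda(p)-\delta F(p),
\end{align*}
which is \eqref{eq:dual}.

Let $\mathcal T$ be the convex set of pairs $(R,q)$ with $R\le\E R'$ and $q\ge\E p'$ for some finitely supported distribution of triples with $|\cV|\le K$. A hyperplane strictly separating a point from the closure of $\mathcal T$ has a normal $(\mu,-\pi)$ with $\mu,\pi\ge0$. So \eqref{eq:dual} places $((1-\delta)R,p)$ in this closure for every $R\in\cC(p)$. Finally, $\theta\,\cC(p')\subseteq\cC(\theta p')$ for $\theta\in[0,1]$. A vanishing excess of power can therefore be removed with a vanishing loss of rate. \qed

\subsection{Proof of Lemma \ref{lem:layer}}
Write $d=d_\ell$.

\textbf{Case i) $K=M/2$.} Compress to the orthogonal complement of the active directions of layer $\ell$, whose dimension is at least $M/2$. There, $B_{\ell-1}[x]$ and $B_\ell[x]$ become the same matrix $B$. Let $B'$ and $B''$ be the compressions of $B_{\ell-1}$ and $B_\ell$. For $\lambda\ge1/2$ we have
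\[
\frac{\partial}{\partial t}\log(1+t\lambda)\ge\frac1{2(1+t)} .
\]
Hence the eigenvalues $\rho$ of $B'^{-1}B''$ are at least $e^{d/2}$. The sum $D(B\|B')+D(B\|B'')$ is minimized at $B=2(B'^{-1}+B''^{-1})^{-1}$, which gives
\[
D_{\ell-1}+D_\ell\ge\sum_\rho\log\frac{(1+\rho)^2}{4\rho}\ge M\log\cosh\frac d4 .
\]
This is at least $cM\min(d^2,d)$, and both claims follow.

\textbf{Case ii) $K>M/2$.} Here $M>32$ and $K\le M^2/64$. Let $G'=\sum x_uuu^*$, with the sum over layer $\ell$. Its off-diagonal entries are the weights of a graph with fewer than $K$ edges, and its diagonal entries are the weighted degrees. Put $b=2e^{s_\ell}$ and $\tau=1-e^{-d}\asymp\min(d,1)$, so that $t_\ell-t_{\ell-1}=b\tau/2$. Since $K>M/2$, a lower bound of $c\tau^2M$ is always sufficient.

Let $\mathcal H$ be the set of coordinates $a$ with $B_\ell[x]_{aa}>4b$. Compress to $\mathcal H$, and use \eqref{eq:layers} and $\lambda-1-\log\lambda\ge\lambda/2-\log2$. This gives
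\[
D_\ell\ge\sum_{a\in\mathcal H}\frac{B_\ell[x]_{aa}}{4b}
\ge\max\Big(|\mathcal H|,\ \frac\tau8\sum_{a\in\mathcal H}G'_{aa}\Big).
\]
We may thus assume that $|\mathcal H|\le M/2$ and $\sum_{a\in\mathcal H}G'_{aa}\le M/16$.

Let $\mathcal S$ be the complement of $\mathcal H$. The entries of $B_\ell[x]$ are nonnegative, and each row sum is at most twice the diagonal entry. So its compression to $\mathcal S$ has norm at most $8b$, and the same holds for $B_{\ell-1}[x]\preceq B_\ell[x]$. Apply \eqref{eq:taylor} to both compressions and use the triangle inequality to get
\[
D_{\ell-1}+D_\ell\ge c\,\tau^2\|(G'-G)_{\mathcal S}\|_F^2 .
\]

If $\sum_{a\in\mathcal S}G'_{aa}\le|\mathcal S|/2$, the diagonal contributes at least $|\mathcal S|/4\ge M/8$ to the squared norm, which suffices. Otherwise, the edges inside $\mathcal S$ have total weight at least $(M/4-M/16)/2=3M/32$. The corresponding entries of $G$ sum to at most $K/(M-1)\le M/32$. So fewer than $K$ entries of $(G'-G)_{\mathcal S}$ sum to at least $M/16$, and the squared norm is at least $M^2/(256K)$. \qed

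\subsection{Proof of Lemma \ref{lem:instance}}
Let $K=\sum_\ell K_\ell$ and $a_\ell=K_\ell/(Ms_\ell)$. Set
\[
\nu_\ell=a_\ell+a_{\ell+1}\ \ (\ell<m),\qquad\nu_m=a_m+\frac K{Ms_m}.
\]
Give the users of layer $\ell$ the weight $\sum_{l\ge\ell}\nu_l$, and define $f(x)=\sum_\ell\nu_\ell\log\det B_\ell[x]$. By \eqref{eq:layers}, $f(\mathbf1)\le3K$.

Let $p_i=\partial_if(\mathbf1)>0$ and $P=\sum_ip_i$, and choose $h_i$ with $p_ih_ih_i^*=A_i$. Then $F(p')=f(x)$ when $p'_i=x_ip_i$, and $\nabla F(p)=\mathbf1$. We have
\[
P=\sum_\ell\nu_\ell\tr(I-B_\ell^{-1})\le f(\mathbf1)\le3K .
\]
Also $p_i\ge\nu_m\tr A_i/\|B_m\|$, so $\|h_i\|^2\le2Ms_me^{s_m}/K$. Since $s_m\le L/8$,
\[
P\max_i\|h_i\|^2\le6Ms_me^{s_m}\le M(e^L-1)=\snr .
\]
Both the DL with power $P$ and the UL with powers $p$ therefore obey the SNR bound.

Suppose that $p'$ has $N$ nonzero entries. The numbers $K_\ell$ of the layers with at least $K_\ell$ active users sum to at most $N$. Hence
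\[
\sum_\ell\nu_\ell D_\ell\ge\sum_\ell a_\ell(D_{\ell-1}+D_\ell)\ge\eta(K-N).
\]
By \eqref{eq:breg},
\[
F(p')\le F(p)+\sum_ip'_i-P-\eta(K-N).
\]
Any strategy with $\sum_iw_i\le k$ has $\E N\le K/2$. Its weighted throughput is thus at most $F(p)-\eta K/2\le(1-\eta/6)F(p)$, while the capacity region attains $F(p)$. \qed

\subsection{Proof of Theorem \ref{th:main}}
\textbf{Upper bound.} Each DL rate vector belongs to the region of an UL with $\sum_ip_i\le P$ and no larger SNR, so it suffices to treat the UL. Write $\Gamma(k)$ for the loss factor. Note that $k\eps(k)$ is nonincreasing and that $\eps(k/C_1)\le C_1^2\eps(k)$.

If $k\ge C_1$ and $\eps(k)\le1/(2C_1^3)$, Lemma \ref{lem:hard} applied to $k/C_1$ gives
\[
\Gamma(k)\le1+2C_1^3\eps(k)\le2 .
\]
For arbitrary $k$, both conditions hold for $gk$, where $g=\lceil C_1+2C_1^3\eps(k)\rceil$. Splitting each virtual user into $g$ groups served in turn shows that $\Gamma(k)\le g\Gamma(gk)\le2g$. This is at most $1+C\eps(k)$ when $\eps(k)>1/(2C_1^3)$.

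It remains to treat $M\le k<C_1$ and $\eps(k)\le1/(2C_1^3)$. Then $\kappa$ and $L$ are bounded, and $\snr\le C\eps(k)$. Let $S=\sum_ip_i\|h_i\|^2$. Serve user $i$ alone, at received power $S$, in a fraction $p_i\|h_i\|^2/S$ of the slots. Every $R\in\cC(p)$ has $R_i\le p_i\|h_i\|^2$, so the loss factor is at most $S/\log(1+S)\le1+\snr$.

\textbf{Lower bound.} We first obtain $\Gamma-1\ge c\min(1,\eps(k))$ from Lemma \ref{lem:instance}.

\textit{Case i) $L\le2^{24}\kappa$.} Take
\[
m=\Big\lceil\frac{2k}{K_{max}}\Big\rceil,\quad K_\ell=\min(2k,K_{max}),\quad s_\ell=\frac{L\ell^2}{8m^2}.
\]
Then $m\asymp\kappa$, $K_\ell\ge M/2$ and $2k\le mK_\ell\le4k$. Also $d_\ell\le C$ and $d_\ell^2\ge s_\ell L/(8m^2)$. By Lemma \ref{lem:layer}, the hypothesis of Lemma \ref{lem:instance} holds with $\eta=cML/(k\kappa)\ge c\,\eps(k)$.

\textit{Case ii) $L>2^{24}\kappa$.} Let
\[
\theta=\min\Big(1,\frac M{8k}\log\frac L\kappa\Big)\asymp\min(1,\eps(k)).
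\]
Start with $s_1=256\kappa$ and $K_1=0$. For $\ell\ge2$, as long as $s_\ell\le L/8$, take
\[
d_\ell=\max(1,\theta s_{\ell-1}),\qquad K_\ell=\frac{Md_\ell}{2\theta s_{\ell-1}} .
\]
Since $s_1\ge32/(\theta M)$, we have $M/2\le K_\ell\le K_{max}$ for $\ell\ge2$. Each step at most doubles $s_\ell$, so $s_m\ge L/16$ and
\[
\sum_\ell K_\ell\ge\frac M{2\theta}\log\frac{s_m}{s_1}\ge\frac M{4\theta}\log\frac L\kappa\ge2k .
\]
If $\theta s_{\ell-1}\ge1$, then $K_\ell=M/2$ and we use the second bound of Lemma \ref{lem:layer}. Otherwise $d_\ell=1$ and we use the first. Either way, a layer with fewer than $K_\ell$ active users has $D_{\ell-1}+D_\ell\ge c\theta Ms_\ell$. So Lemma \ref{lem:instance} applies with $\eta=c\theta$.

\textit{Large $\eps(k)$.} It remains to show $\Gamma\ge c\,\eps(k)$ when $\eps(k)$ exceeds a large constant. In that case $L\ge2$. Let $P=M$ and $m=\lfloor\log_2L\rfloor$. For $a\in[M]$ and $\ell\in[m]$, take a user with channel $(e^{2^\ell}-1)^{1/2}e_a$, weight $2^{-\ell}$ and power $2^{-\ell}$. The power and SNR bounds hold.

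The first $\ell$ layers have log-determinant at least $M(2^\ell-\ell\log2)\ge M2^{\ell-1}$, and $\nu_\ell\ge2^{-\ell-1}$. Hence $F(p)\ge Mm/4$. On the other hand, an active user with power $q$ has weighted rate at most
\[
2^{-\ell}\log\big(1+q(e^{2^\ell}-1)\big)\le1+q .
\]
A strategy with $\sum_iw_i\le k$ thus obtains at most $k+M\le2k$. So $\Gamma\ge Mm/(8k)\ge c\,\eps(k)$. \qed

\subsection{Proof of Corollary \ref{cor:fair}}
Whenever the given scheduler selects $(\cV,p',R')$, apply Theorem \ref{th:main} to the UL formed by $\cV$ with powers $p'$, and draw a triple from the resulting strategy. After enlarging $C$, that strategy can be taken with rational entries. There are countably many such strategies, so the choice can be made measurably. The new scheduler activates at most $k$ users, has the required powers and throughputs, and has shares $w'_i\le\overline w_i$.

Put $a_i=(\underline w_i-w'_i)/(1-w'_i)$ if $w'_i<\underline w_i$, and $a_i=0$ otherwise. Then $a_i\le\underline w_i$. Place intervals of lengths $a_i$ end to end. In each slot, draw an independent uniform shift of the integers, and also activate every user whose interval contains one of its points. This adds at most $\lceil\sum_i\underline w_i\rceil$ users, and the share of user $i$ becomes $\max(w'_i,\underline w_i)$. \qed

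\subsection{Proof of Theorem \ref{th:one}}\label{app:one}
\textbf{Achievability.} Let $\gamma=1+a$, where $a>0$ solves $\gamma a(6k^2-6k+2)=L$. It suffices to achieve $R/\gamma$ for each corner point $R$ of an UL region. At such a point, the users occupy consecutive intervals $\mathcal I_i$ of $[0,L]$, starting at zero. User $i$ has rate $|\mathcal I_i|$ and received power $\int_{\mathcal I_i}e^y\,dy$. Define
\begin{align*}
z(u)&=6a\max(u,0)^2,\qquad d(u)=z(u)-z(u-1),\\
y(u)&=\gamma\int_{u-1}^uz(s)\,ds .
\end{align*}
Then $y(0)=0$, $y(k)=L$ and $y'=\gamma d$.

Draw $U$ uniformly from $(0,1)$. For each $u=U,U+1,\dots,U+k-1$, give received power $e^{z(u)}-e^{z(u-1)}$ to the user whose interval contains $y(u)$, if there is one. At most $k$ users are active, and successive cancellation gives this layer the rate $d(u)$. Since $y'=\gamma d$, user $i$ has mean rate $|\mathcal I_i|/\gamma$. Its power constraint holds provided that
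\begin{equation}\label{eq:power}
\log\frac{e^{z(u)}-e^{z(u-1)}}{d(u)}-y(u)\le\log\gamma .
\end{equation}
Since $\sinh(s)/s\le e^{s^2/6}$, the left side is at most
\[
f(u)=\frac{z(u)+z(u-1)}2+\frac{d(u)^2}{24}-y(u).
\]
For $u\ge1$, substitution gives $f(u)=a-a^2/2$. For $0\le u\le1$, we have $f(0)=0$ and $f'(u)=6au(1-u)(1-au)$. The maximum on this interval is $s-s^2/2$ with $s=\min(a,1/a)$. Both values are at most $\log(1+a)$, which proves \eqref{eq:power}. By Carath\'eodory's theorem, finitely many values of $U$ reproduce the same mean rates and powers.

\textbf{Converse.} We use the following case of Zador's theorem \cite[Thm.~6.2]{gl}. If $g\ge0$ is bounded and measurable on a compact interval, then
\[
N^2\inf_{|\mathcal Z|\le N}\int\operatorname{dist}(y,\mathcal Z)^2g(y)\,dy\to\frac1{12}\Big(\int g^{1/3}\Big)^3 .
\]
Fix $\eta\in(0,L)$. Take an UL with $n$ users and $\log B_j(p)=y_j=Lj/n$. Let $\nu_j=(L/n)y_j^{-3/2}$ if $y_j\ge\eta$, and $\nu_j=0$ otherwise. As $n\to\infty$, $F(p)$ tends to $J=2(\sqrt L-\sqrt\eta)$.

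If $p'$ has at most $k$ nonzero entries, then $\log B_j(p')$ takes at most $k+1$ values. Let $\mathcal Z$ consist of these values and a fixed finite $\eta$-net of $[0,L]$. With $s=\log B_j(p')-y_j$, the $j$th divergence in \eqref{eq:breg} is
\[
e^s-1-s\ge\frac{e^{-\eta}}2\min(s^2,\eta^2)\ge\frac{e^{-\eta}}2\operatorname{dist}(y_j,\mathcal Z)^2 .
\]
The linear term in \eqref{eq:breg} has nonpositive mean, because $\E p'\le p$. Let $n\to\infty$. The Riemann sums converge uniformly in $\mathcal Z$, since the integrands are uniformly Lipschitz on $[\eta,L]$. Zador's theorem with $g(y)=y^{-3/2}$ then gives, as $k\to\infty$,
\[
1-\frac1\Gamma\ge(1-o(1))\,\frac{e^{-\eta}J^2}{24k^2}.
\]
Letting $\eta\to0$ yields $\liminf k^2(\Gamma-1)\ge L/6$, which matches the upper bound. \qed

\begin{thebibliography}{99}
\bibitem{sse} S. Shahsavari, F. Shirani, and E. Erkip, ``A general framework for temporal fair user scheduling in NOMA systems,'' arXiv:1809.06431, 2018.
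\bibitem{sse2} S. Shahsavari, F. Shirani, and E. Erkip, ``On the fundamental limits of multi-user scheduling under short-term fairness constraints,'' arXiv:1901.07719, 2019.
\bibitem{lei} L. Lei, D. Yuan, C. K. Ho, and S. Sun, ``Power and channel allocation for non-orthogonal multiple access in 5G systems: Tractability and computation,'' \emph{IEEE Trans. Wireless Commun.}, vol. 15, 2016.
\bibitem{salaun} L. Sala\"un, M. Coupechoux, and C. S. Chen, ``Joint subcarrier and power allocation in NOMA: Optimal and approximate algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{clerckx} B. Clerckx \emph{et al.}, ``Is NOMA efficient in multi-antenna networks? A critical look at next generation multiple access techniques,'' \emph{IEEE Open J. Commun. Soc.}, vol. 2, 2021.
\bibitem{jg} N. Jindal and A. Goldsmith, ``Dirty-paper coding versus TDMA for MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
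\bibitem{yr} W. Yu and W. Rhee, ``Degrees of freedom in wireless multiuser spatial multiplex systems with multiple antennas,'' \emph{IEEE Trans. Commun.}, vol. 54, 2006.
\bibitem{yg} T. Yoo and A. Goldsmith, ``On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 24, 2006.
\bibitem{ctv} G. Caire, D. Tuninetti, and S. Verd\'u, ``Suboptimality of TDMA in the low-power regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{cmp} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' \emph{Theory of Computing}, vol. 16, 2020.
\bibitem{lss} Y. P. Liu, A. Sah, and M. Sawhney, ``A Gaussian fixed point random walk,'' in \emph{Proc. ITCS}, 2022.
\bibitem{bez} N. Bou-Rabee, A. Eberle, and R. Zimmer, ``Coupling and convergence for Hamiltonian Monte Carlo,'' \emph{Ann. Appl. Probab.}, vol. 30, 2020.
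\bibitem{vjg} S. Vishwanath, N. Jindal, and A. Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{wss} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{th} D. N. C. Tse and S. V. Hanly, ``Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{gl} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\end{thebibliography}
\end{document}
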